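# How Much Can Random Sparsification Amplify Privacy in Convex Federated Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

In sparsified gradient perturbation, an agent shows the server a uniformly random fraction $p$ of its gradient coordinates, with Gaussian noise added. Hu, Gong and Guo observed that this multiplies the Rényi privacy cost of a message by $p$. We ask how much of this saving any server can turn into accuracy, compared with dense isotropic Gaussian perturbation. We consider convex objectives on any compact convex model set, with the agents' gradients known to lie in a symmetric convex set. We prove that dense perturbation with $\lambda\ge2$ times the privacy budget has minimax excess risk at most $O(1+\log_+H/\log\lambda)$ times that of sparsified perturbation. Here $H\le nm^2\rho/2$ is the total signal-to-noise ratio for $n$ agents, each with $m$ records and budget $\rho$. We then construct linear problems on which dense perturbation needs $\Omega(1/p)$ times the budget to come within any prescribed constant of the sparsified risk. For integer $1/p$, $H\ge2$ and $\max\{2,\log H\}\le\lambda\le1/p$, the largest possible ratio of the two risks is
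$$\Theta\Big(\min\Big\{\frac1{\sqrt{p\lambda}},\ 1+\frac{\log H}{\log\lambda}\Big\}\Big).$$
If the set of gradients is not convex, the ratio can be exponential in $H$.

## 1 Introduction

In federated learning (FL), agents train a common model by sending updates to a server. When the server is not trusted, each agent perturbs its updates to obtain differential privacy (DP), and the total noise grows with the model dimension $d$. Hu, Gong and Guo [2021] proposed Fed-SPA to reduce this cost. Each agent draws a random mask of $k=pd$ coordinates, takes noisy local steps on them, and uploads the result to an adaptive server. Under a coordinatewise gradient bound, the mask multiplies the privacy cost by $p$.

The mask also discards signal, and for the usual unbiased gradient estimate the two effects cancel (Section 3.2). This does not settle whether sparsification helps. A few accurate coordinates and many inaccurate ones are different observations, and a nonlinear server may prefer the former.

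Existing work does not decide the question for general problem geometry. Later analyses of sparsified training bound the error of particular algorithms [Hu et al., 2022; Zhu and Blaschko, 2023; Zhang and Xie, 2026]. Matching lower bounds are known on standard norm balls [Acharya et al., 2021; Lowy and Razaviyayn, 2023], while general model sets have upper bounds in terms of Gaussian width [Talwar et al., 2014]. In mean estimation, near-optimality of Gaussian noise is known at constant error [Błasiok et al., 2019], among unbiased mechanisms [Nikolov and Tang, 2024], and asymptotically among additive-noise mechanisms [Wei et al., 2026].

In this paper, we compare the best sparsified method with the best dense one. Both may use any number of rounds, any local steps and any server rule. Masks are uniform and visible to the server, and the noise is isotropic. Our contributions are as follows.

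- We prove a lower bound for all sparsified methods. For convex objectives, every compact convex model set and every symmetric convex gradient set, their minimax risk is at least that of dense methods with twice the budget, divided by one logarithmic factor. This factor depends on neither $p$ nor $d$ (Theorem 1).

- We show that amplification nevertheless occurs. For linear losses with gradients in a suitable polytope, one round of sparsified messages gives risk at most $12$. Every dense method with $1/(6pL^2)$ times the budget has risk at least $L/2$. Here $L$ can be any integer between $2$ and $(12p)^{-1/2}$ (Theorem 2). The two theorems match up to constants when the budget ratio is at least logarithmic (Corollary 1).

- We show that the lower bound needs convexity of the gradient set. Without it, Fed-SPA with its own server rule can beat all dense methods by an exponential factor (Proposition 1).

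These results concern a different effect from the one studied by Chen et al. [2023], who gain privacy by hiding the mask from the adversary. The closest example we know is that of Acharya et al. [2021], where choosing coordinates adaptively beats choosing them in advance. Our masks are not adaptive. For squared Euclidean error, the Gaussian minimax risk over a convex set is determined by local packing numbers [Neykov, 2023]. The corresponding lower bound uses only Kullback–Leibler divergences, which a uniform mask preserves at equal budget. Corollary 2 shows that other norms behave differently, but only by a logarithmic factor.

## 2 Preliminaries

We account for privacy with Rényi DP (RDP).

**Definition 1** (RDP [Mironov, 2017]). A mechanism is $(\alpha,\varepsilon)$-RDP if the order-$\alpha$ Rényi divergence between its output laws is at most $\varepsilon$ whenever two datasets differ in one record.

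**Lemma 1** (Gaussian composition [Mironov, 2017; Feldman and Zrnic, 2021]). *Suppose a protocol releases statistics with $\ell_2$ sensitivities $\phi_t$ and noise $\mathcal N(0,\sigma_t^2I)$, each chosen from earlier releases and data-independent randomness. If $\sum_t\phi_t^2/(2\sigma_t^2)\le\rho$ on every run, then the transcript is $(\alpha,\alpha\rho)$-RDP for all $\alpha>1$.*

**Definition 2** (Sub-Gaussian vector). A random vector $X$ is $v$-sub-Gaussian if $\mathbb Ee^{\langle u,X\rangle}\le e^{v\|u\|^2/2}$ for all $u$. Such a vector has mean zero.

## 3 Sparsified and Dense Gradient Perturbation

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $[y]_\omega$ for the restriction of $y$ to the coordinates in $\omega$. For $x=(x_1,\dots,x_n)\in\mathbb R^{nd}$, let $\bar x=\frac1n\sum_ix_i$. Logarithms are natural, and $\log_+=\max\{\log,0\}$.

### 3.1 Problem Formulation

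Each of $n$ agents holds $m$ records. The local objective $f_i$ is the average of the $m$ differentiable losses of agent $i$, and $f=\frac1n\sum_if_i$. Given a compact convex set $\mathcal K\subset\mathbb R^d$, the server outputs $\hat\theta\in\mathcal K$. Its excess risk is $\mathbb Ef(\hat\theta)-\min_{\mathcal K}f$.

As in Hu et al. [2021], every partial derivative of every loss is bounded. We scale this bound to $1$.

**Threat Model.** The adversary sees all messages and all masks. The unit of privacy is one record of one agent.

### 3.2 The Noise in Fed-SPA

A local step of Fed-SPA moves along $\frac1p[g+\xi]_\omega$. Here $g$ is a gradient, $\xi\sim\mathcal N(0,\sigma^2I)$, and the mask $\omega$ is kept for all local steps of the round. A fixed privacy budget permits $\sigma^2\propto p$.

The convergence bound of Hu et al. [2021, Theorem 2] contains the noise term $pd\sigma^2$. That term omits the rescaling by $1/p$. The correct value is
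$$\mathbb E\big\|\tfrac1p[\xi]_\omega\big\|^2=d\sigma^2/p,$$
which does not depend on $p$ at a fixed budget. A gain must therefore come from something other than the variance of this estimate.

### 3.3 General Methods

Let $k=pd$ be a positive integer.

**Definition 3** ($p$-method). A $p$-method runs a bounded number of *sessions* and then outputs a point of $\mathcal K$. All its choices may be randomized and may depend on everything observed so far. A session has three stages.

1. The method chooses an agent $i$, a number of local steps $\tau$ and a noise level $\sigma$.
2. A uniformly random $k$-subset $\omega\subseteq[d]$ is drawn.
3. For $\tau$ steps, the method chooses a point $\theta$ and observes $[\nabla f_i(\theta)+\xi]_\omega$, with fresh $\xi\sim\mathcal N(0,\sigma^2I)$.

The session costs agent $i$ the amount $2k\tau/(m^2\sigma^2)$. The method has *budget* $\rho$ if each agent's total cost is at most $\rho$ for every sequence of observations. A $1$-method is called *dense*.

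Each observation has squared sensitivity at most $4k/m^2$, so budget $\rho$ gives $(\alpha,\alpha\rho)$-RDP by Lemma 1. The query points may depend on the mask, which covers the local steps of Fed-SPA. For a class $\mathcal F$ of problems, let $R_p(\mathcal F,\rho)$ be the infimum, over $p$-methods with budget $\rho$, of the worst excess risk on $\mathcal F$.

## 4 Main Theoretical Results

We describe what is known about the problem by a set $\mathcal G$ of possible gradient tuples.

**Assumption 1** (Gradient set). The set $\mathcal G\subseteq[-1,1]^{nd}$ is nonempty, compact, convex and symmetric about $0$.

Let $\mathcal C(\mathcal G)$ be the class of problems in which $f$ is convex and $(\nabla f_1(\theta),\dots,\nabla f_n(\theta))\in\mathcal G$ for all $\theta\in\mathcal K$. Let $\mathcal L(\mathcal G)$ be its linear subclass: for some $x\in\mathcal G$, every record of agent $i$ has loss $\langle x_i,\theta\rangle$.

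**Assumption 2** (Problem class). We have $\mathcal L(\mathcal G)\subseteq\mathcal F\subseteq\mathcal C(\mathcal G)$, and $\mathcal F$ is closed under multiplying all losses by a constant in $(0,1]$.

The convex problems that satisfy Assumptions 1–3 of Hu et al. [2021] form such a class. Their gradient and global variance bounds define $\mathcal G$, and linear problems meet every smoothness and local variance bound.

Define the precision per coordinate and the total signal-to-noise ratio by
$$s=\frac{m^2\rho}{2d},\qquad H=s\max_{x\in\mathcal G}\|x\|^2\le\frac{nm^2\rho}2 .$$
Budget $\rho$ then means that $\sum p\tau/\sigma^2\le s$, where the sum is over the sessions of any one agent.

### 4.1 Lower Bound for Sparsified Methods

**Theorem 1** (Limit of amplification). *Let $\mathcal K$ be compact and convex, and let Assumption 1 hold.*

*(a) For every $p$, every $\rho>0$ and every $\lambda\ge2$,*
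$$R_p(\mathcal L(\mathcal G),\rho)\ \ge\ \frac{R_1(\mathcal C(\mathcal G),\lambda\rho)}{184+5\log_+H/\log\lambda}.$$
*Hence the same inequality holds with any class $\mathcal F$ satisfying Assumption 2 on both sides.*

*(b) Under Assumption 2, $R_p(\mathcal F,\rho)\ge\sqrt{p\lambda}\,R_1(\mathcal F,\lambda\rho)$ for $0<\lambda\le1/p$.*

The proof is in Appendix B. Part (b) is a direct simulation, and part (a) is the main statement. It tests the sparsified method only on problems where an agent's records coincide. It therefore also covers mini-batch gradients, which Hu et al. [2021, Theorem 1] charge by the same formula with the constant $7$ in place of $2$.

To prove (a), we compare both risks with one quantity:
$$h(x)=\max_{\theta\in\mathcal K}\langle\bar x,\theta\rangle,\qquad U(v)=\sup\{\mathbb Eh(X):X\in\mathcal G\text{ is }v\text{-sub-Gaussian}\}.$$
A dense method achieves risk $2U(v)$ with $v=3/(2\lambda s)$. Conversely, we run the sparsified method on a sub-Gaussian $X$ and replace $X$ by its conditional mean given the output. This shrinks $\mathbb E\|X\|^2$ by a factor of order $\lambda$, while $\mathbb Eh(X)$ falls by at most the method's risk. Convexity keeps the new vector in $\mathcal G$, so the step can be repeated.

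The dense method uses the Bayesian and minimax approach to regret [Russo and Van Roy, 2016; Bubeck et al., 2015] and the innovation process of filtering theory [Kailath, 1968]. The shrinking step uses the information bound on selection bias [Russo and Zou, 2016]. Its iteration is related to chaining of mutual information [Asadi et al., 2018], with the chain here produced by the competing method.

### 4.2 A Matching Example

**Theorem 2** (Amplification occurs). *Let $n,m\ge1$, $L\ge2$ and $1/p$ be integers. Let $\lambda\ge2$ satisfy $6p\lambda L^2\le1$, and put $b=\lceil60\lambda L^5\rceil^2$. There are a dimension $d\le2nb^{4L}+1/p$, a budget $\rho$, a polytope $\mathcal K$ and a symmetric polytope $\mathcal G\subseteq[-1,1]^{nd}$, with $H\le nb^{L+1}$, such that*
$$R_p(\mathcal L(\mathcal G),\rho)\le12,\qquad R_1(\mathcal L(\mathcal G),\lambda\rho)\ge L/2 .$$
*When $\lambda=1/(6pL^2)$, the sparsified method uses one session per agent, with one local step.*

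The proof is in Appendix C. For fixed $L$, the theorem gives a budget gain of order $1/p$ in dimension $n\cdot\mathrm{poly}(1/p)$. By Theorem 1(b), no gain can exceed $1/p$.

The coordinates in the example are the nodes of a tree of depth $L$, and a gradient is a signed mixture of thin subtrees. A few accurate readings of a node's children reveal its value, unless that value is spread over many small children. Along any one subtree, the mass lost to spreading adds up to at most $1$. Dense noise, in contrast, hides the subtree at all $L$ levels. We prove this with a second-moment calculation of the kind used for paths in trees by Arias-Castro et al. [2008].

### 4.3 Consequences

Let $\Gamma(p,\lambda,H)$ be the supremum of $R_1(\mathcal F,\lambda\rho)/R_p(\mathcal F,\rho)$ over all instances that satisfy Assumptions 1–2, have signal-to-noise ratio at most $H$, and have nonzero denominator.

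**Corollary 1** (Largest gain). *If $1/p$ is an integer, $H\ge2$ and $\max\{2,\log H\}\le\lambda\le1/p$, then, with absolute constants,*
$$\Gamma(p,\lambda,H)=\Theta\Big(\min\Big\{\frac1{\sqrt{p\lambda}},\ 1+\frac{\log H}{\log\lambda}\Big\}\Big).$$

For smaller $\lambda$ a gap remains. If $H$ is large and $p\le(\log H)^{-3}$, monotonicity in $\lambda$ and Theorem 1 place $\Gamma(p,2,H)$ between constant multiples of $\log H/\log\log H$ and $\log H$.

The results extend to distributed mean estimation. Given a seminorm, let $E_p(\rho)$ be the minimax expected error in estimating $\bar x$ on $\mathcal L(\mathcal G)$ from the sessions of Definition 3.

**Corollary 2** (Mean estimation). *Under Assumption 1, for every seminorm and every $\lambda\ge2$,*
$$E_1(\lambda\rho)\le(368+10\log_+H/\log\lambda)\,E_p(\rho).$$
*In the instance of Theorem 2, some seminorm has $E_p(\rho)\le6$ and $E_1(\lambda\rho)\ge L/4$.*

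Both corollaries are proved in Appendix D.

## 5 Non-Convex Gradient Sets

The next example shows that convexity cannot be dropped from Assumption 1. It uses the server rule of Fed-SPA with momentum parameters $\beta_1=\beta_2=0$. Given an upload $\Delta$, this rule moves the model by $\eta_g\Delta/(|\Delta|+\kappa)$, coordinatewise.

**Proposition 1.** *Let $n=1$, let $\mathcal K$ be the unit $\ell_1$ ball, and consider the linear problems with $x\in\{\pm1\}^d$. Fix $k$ and $\sigma$, and let $\rho=2k/(m^2\sigma^2)$. One full-batch round of Fed-SPA from the origin, with $\tau=1$, $\eta_g=1/k$ and small enough $\kappa$, has budget $\rho$ and excess risk at most $e^{-1/(2\sigma^2)}$. If $\lambda\le\sigma^2/(16p\log2d)$, every dense method with budget $\lambda\rho$ has worst-case excess risk at least $1/2$.*

The proof is in Appendix E. For $k=1$ we have $H=1/\sigma^2$. So for any fixed $\lambda$ and large $d$, the ratio of the risks is at least $e^{H/2}/2$.

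## 6 Conclusion

For convex objectives with a symmetric convex gradient set, a uniform public mask can save a factor of order $1/p$ in privacy budget. It cannot beat dense isotropic perturbation with twice the budget by more than a logarithmic factor in minimax risk.

Our results do not cover the stationarity criterion that Hu et al. use for non-convex objectives. The dense method in Theorem 1(a) comes from a minimax argument, and we do not claim that it is efficient. The example uses a gradient set smaller than the cube. We leave open whether an unbounded risk ratio is possible when $\mathcal G$ is the whole cube.

## References

- J. Acharya, C. Canonne, P. Mayekar, H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? arXiv:2104.00979, 2021.
- E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 2008.
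- A. Asadi, E. Abbe, S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.
- J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. *SODA*, 2019.
- S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.
- W.-N. Chen, D. Song, A. Özgür, P. Kairouz. Privacy amplification via compression. *NeurIPS*, 2023.
- V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.
- R. Hu, Y. Gong, Y. Guo. Federated learning with sparsification-amplified privacy and adaptive optimization. *IJCAI*, 2021. arXiv:2008.01558.
- R. Hu, Y. Gong, Y. Guo. Federated learning with sparsified model perturbation. arXiv:2202.07178, 2022.
- T. Kailath. An innovations approach to least-squares estimation, Part I. *IEEE Transactions on Automatic Control*, 1968.
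- A. Lowy, M. Razaviyayn. Private federated learning without a trusted server: optimal algorithms for convex losses. *ICLR*, 2023.
- I. Mironov. Rényi differential privacy. *CSF*, 2017.
- M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Transactions on Information Theory*, 2023.
- A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.
- K. Talwar, A. Thakurta, L. Zhang. Private empirical risk minimization beyond the worst case. arXiv:1411.5417, 2014.
- Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.
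- H. Zhang, F. Xie. When do fewer coordinates suffice in DP-SGD? arXiv:2606.04375, 2026.
- J. Zhu, M. Blaschko. Improving differentially private SGD via randomly sparsified gradients. *TMLR*, 2023.

## Appendix A: Useful Inequalities

We use the following standard facts.

- **Pinsker.** $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$.
- **Mutual information.** For every law $Q$, we have $I(X;Z)=\mathbb E\,\mathrm{KL}(P_{X|Z}\|P_X)\le\mathbb E\,\mathrm{KL}(P_{Z|X}\|Q)$.
- **Hoeffding.** If $|Y|\le c$, then $\mathbb Ee^{Y-\mathbb EY}\le e^{c^2/2}$.
- **Maclaurin.** For $a_1,\dots,a_d\ge0$ and a uniform $k$-subset $\omega$,
$$\mathbb E\prod_{j\in\omega}a_j\le\Big(\frac1d\sum_ja_j\Big)^k\le\exp\Big(\frac kd\sum_j(a_j-1)\Big).\tag{1}$$
- **Donsker–Varadhan.** If $X\sim P$ is $v$-sub-Gaussian, then $\langle u,\mathbb E_QX\rangle\le\mathrm{KL}(Q\|P)+v\|u\|^2/2$ for every law $Q$. Taking $u=\mathbb E_QX/v$ gives
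$$\|\mathbb E_QX\|^2\le2v\,\mathrm{KL}(Q\|P).\tag{2}$$

## Appendix B: Proof of Theorem 1

**Lemma 2** (Dense upper bound). *Under Assumption 1, $R_1(\mathcal C(\mathcal G),\lambda\rho)\le2U\big(3/(2\lambda s)\big)$.*

*Proof.* Let $T=\max\{1,\lceil\lambda H\rceil\}$ and $\sigma^2=T/(\lambda s)$. Fix a finite $\eta$-net $\mathcal K_\eta\subseteq\mathcal K$. We consider randomized strategies that query all agents once at a point $\theta_t\in\mathcal K_\eta$ in each round $t\le T$, and then output $\frac1T\sum_t\theta_t$. These are dense methods with budget $\lambda\rho$.

**Reduction to a prior.** A *table* is a pair $z=(\theta^*,g)$, where $\theta^*\in\mathcal K$ and $g:\mathcal K_\eta\to\mathcal G$. On this table, a strategy observes $y_t=g_t+\xi_t$, where $g_t=g(\theta_t)$ and $\xi_t\sim\mathcal N(0,\sigma^2I_{nd})$. It pays
$$\Phi(z)=\mathbb E\,\frac1T\sum_t\langle\bar g_t,\theta_t-\theta^*\rangle .$$
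Every problem in $\mathcal C(\mathcal G)$ defines a table through a minimizer and its gradients. By convexity, its excess risk is at most $\Phi(z)$.

If two tables are within $\delta$ in every entry, their transcripts have KL divergence at most $T\delta^2/(2\sigma^2)$. The quantity inside the expectation is bounded, and it is Lipschitz in the table. Hence $\Phi$ is uniformly continuous on the compact set of tables, with a modulus that does not depend on the strategy. It therefore suffices to treat an arbitrary finite set of tables.

On a finite set, the payoff vectors of randomized strategies form a bounded convex set. By the minimax theorem, it suffices to give, for each finitely supported prior, a strategy with average payoff at most $2U(3/(2\lambda s))+\eta\sqrt d$. The lemma then follows as $\eta\to0$.

**The strategy.** Fix a prior. Let $\mathbb E_{t-1}$ denote expectation given $y_1,\dots,y_{t-1}$. Let $\theta_t$ be a net point nearest to $\mathbb E_{t-1}\theta^*$, and put
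$$\mu_t=\mathbb E_{t-1}g_t,\qquad X=\frac1{2T}\sum_t(\mu_t-g_t).$$
By Assumption 1, $X\in\mathcal G$. Both $\theta_t$ and $\mu_t$ are determined by past observations, and $\|\bar\mu_t\|\le\sqrt d$. Thus
$$\mathbb E\langle\bar g_t,\theta_t\rangle=\mathbb E\langle\bar\mu_t,\theta_t\rangle\le\mathbb E\langle\bar\mu_t,\theta^*\rangle+\eta\sqrt d .$$
The average payoff is therefore at most $2\mathbb E\langle\bar X,\theta^*\rangle+\eta\sqrt d\le2\mathbb Eh(X)+\eta\sqrt d$.

**Sub-Gaussianity of $X$.** We have $X=\frac12(W-M)$, where
$$W=\frac1T\sum_t\xi_t,\qquad M=\frac1T\sum_t(y_t-\mu_t).$$
The vector $W$ is Gaussian with covariance $I/(\lambda s)$.

Given the past observations, $y_t-\mu_t$ is the sum of the centered vector $g_t-\mu_t$ and the independent noise $\xi_t$. Since $\|g_t\|^2\le H/s\le\sigma^2$, Hoeffding's inequality makes this sum conditionally $2\sigma^2$-sub-Gaussian. Conditioning successively shows that $M$ is $2/(\lambda s)$-sub-Gaussian. By Cauchy–Schwarz,
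$$\mathbb Ee^{\langle u,X\rangle}\le\big(\mathbb Ee^{\langle u,W\rangle}\,\mathbb Ee^{-\langle u,M\rangle}\big)^{1/2}\le\exp\Big(\frac3{2\lambda s}\cdot\frac{\|u\|^2}2\Big).$$
Hence $\mathbb Eh(X)\le U(3/(2\lambda s))$. ∎

**Lemma 3** (Sparsified lower bound). *Under Assumption 1, if $\gamma:=vs\in(0,3/4]$, then*
$$U(v)\le\Big(92+\frac{\log_+H}{\log(1/\gamma)}\Big)R_p(\mathcal L(\mathcal G),\rho).$$

*Proof.* Take a $p$-method with budget $\rho$ and worst-case risk at most $a$. Let $P_x$ be the law of its output on the linear problem $-x$. Its risk there is
$$r(x)=\mathbb E_{P_x}\big[h(x)-\langle\bar x,\hat\theta\rangle\big]\le a .$$

**Information bound.** In a linear problem the gradient does not depend on the query point. Also, $i$, $\tau$ and $\sigma$ are chosen before the mask. In the chain rule for the KL divergence from the zero problem, a session therefore contributes
$$\frac{\tau}{2\sigma^2}\,\mathbb E_\omega\|[x_i]_\omega\|^2=\frac{p\tau}{2\sigma^2}\|x_i\|^2 .$$
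Summing and using each agent's budget gives
$$\mathrm{KL}(P_x\|P_0)\le s\|x\|^2/2.\tag{3}$$

**Small gradients.** Let $w(x)=h(x)+h(-x)$, so that $r(x)\le w(x)$. Suppose $x\in\mathcal G$ and $s\|x\|^2\le1/4$. By (3) and Pinsker's inequality, both $P_x$ and $P_{-x}$ are within total variation $1/4$ of $P_0$. So the measure $\min\{P_x,P_{-x}\}$ has mass at least $1/2$.

At any output, the excess losses for $x$ and $-x$ are nonnegative and sum to $w(x)$. Hence $2a\ge w(x)/2$. Let $\|\cdot\|_{\mathcal G}$ be the gauge of $\mathcal G$. Since $w$ is positively homogeneous, we obtain
$$r(x)\le w(x)\le4a\max\{\|x\|_{\mathcal G},\,2\sqrt s\,\|x\|\}\qquad\text{for all }x\in\mathcal G.\tag{4}$$

**Iteration.** Let $X_0\in\mathcal G$ be $v$-sub-Gaussian. Given $X_j$, draw $\hat\theta_j\sim P_{X_j}$ and set
$$X_{j+1}=\mathbb E[X_j\mid\hat\theta_j],\qquad e_j=s\,\mathbb E\|X_j\|^2 .$$
Every $X_j$ lies in $\mathcal G$ by convexity and is $v$-sub-Gaussian by Jensen's inequality. By (3), $I(X_j;\hat\theta_j)\le e_j/2$. Applying (2) to the conditional law of $X_j$ given $\hat\theta_j$ yields
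$$e_{j+1}\le2vs\,I(X_j;\hat\theta_j)\le\gamma e_j,\qquad\text{so}\qquad e_j\le H\gamma^j.\tag{5}$$
Furthermore,
$$\mathbb Eh(X_{j+1})\ge\mathbb E\langle\bar X_{j+1},\hat\theta_j\rangle=\mathbb E\langle\bar X_j,\hat\theta_j\rangle=\mathbb Eh(X_j)-\mathbb Er(X_j).$$
The function $h$ is Lipschitz and vanishes at $0$, so (5) gives $\mathbb Eh(X_j)\to0$. Therefore
$$\mathbb Eh(X_0)\le\sum_{j\ge0}\mathbb Er(X_j).\tag{6}$$

**Summation.** Let $j\ge1$. Since $\mathbb EX_{j-1}=0$, the vector $X_j$ is the integral of $x$ against the difference between the conditional and unconditional laws of $X_{j-1}$. Both laws are supported on $\mathcal G$, so $\|X_j\|_{\mathcal G}$ is at most twice their total variation distance. By the inequalities of Pinsker and Jensen,
$$\mathbb E\|X_j\|_{\mathcal G}\le\sqrt{2I(X_{j-1};\hat\theta_{j-1})}\le\sqrt{e_{j-1}} .$$
With (4), this gives $\mathbb Er(X_j)\le4a(\sqrt{e_{j-1}}+2\sqrt{e_j})\le12a\sqrt{e_{j-1}}$.

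Put $j_0=\lceil\log_+H/\log(1/\gamma)\rceil$, so that $e_{j_0}\le1$. In (6), bound the terms with $j\le j_0$ by $a$, and the others by the last estimate. Then
$$\mathbb Eh(X_0)\le a\Big(j_0+1+\frac{12}{1-\sqrt\gamma}\Big)\le a\Big(92+\frac{\log_+H}{\log(1/\gamma)}\Big).$$
Take the supremum over $X_0$ and the infimum over methods. ∎

**Proof of Theorem 1.** For (a), use Lemmas 2 and 3 with $\gamma=3/(2\lambda)$. For $\lambda\ge2$ we have $\gamma\le3/4$ and $\log(1/\gamma)\ge\frac25\log\lambda$.

For (b), put $c=\sqrt{p\lambda}\le1$ and run a $p$-method on the problem with all losses multiplied by $c$. A dense method can produce the required observations. It queries the original problem with noise level $\sigma/c$, multiplies the answer by $c$, and applies a mask that it draws itself. The cost of each session is multiplied by $c^2/p=\lambda$. The excess risk on the original problem is $1/c$ times that on the scaled one. ∎

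## Appendix C: Proof of Theorem 2

### C.1 Construction

Consider the rooted tree of depth $L$ in which every non-leaf has $D=b^4$ children. The coordinates are its non-root nodes. We write $|v|$ for the depth of $v$ and $\mathrm{ch}(v)$ for its children. A node is *internal* if $1\le|v|<L$.

A *thin subtree* $S$ consists of $b$ children of the root and, recursively, $b$ children of every internal node in $S$. Let $S_\ell$ be its set of $b^\ell$ nodes at depth $\ell$. Define
$$\theta_S(v)=b^{-|v|}\mathbf 1_S(v),\qquad\mathcal K_0=\operatorname{conv}\{\theta_S\},\qquad\mathcal G_0=\operatorname{conv}\{\pm\mathbf 1_S\}.$$
Every $\theta\in\mathcal K_0$ is nonnegative and has $\|\theta\|_1=L$.

Give each agent its own copy of the tree, and add fewer than $1/p$ unused coordinates so that $pd$ is an integer. Let $\mathcal K=\mathcal K_0^n\times\{0\}$. Let $\mathcal G$ consist of the tuples in which $x_i$ lies in $\mathcal G_0$ on the $i$-th copy and vanishes elsewhere. Choose $\rho$ so that
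$$s=(\log b)/\lambda .$$
Then $d\le2nb^{4L}+1/p$ and $H\le2snb^L\le nb^{L+1}$.

The excess risk is the average of the excess risks on the $n$ copies. We analyze one copy and write $x\in\mathcal G_0$ for its gradient.

### C.2 The Sparsified Method

Set
$$a=\frac1L,\qquad\sigma^2=\frac{a^2}{6\log b},\qquad J=\Big\lfloor\frac1{6p\lambda L^2}\Big\rfloor\ge1,\qquad q=Jp .$$
Then $1/(12\lambda L^2)\le q\le1/(6\lambda L^2)$. The agent runs $J$ sessions with $\tau=1$. This is within budget, since $q/\sigma^2\le s$. Session $t$ returns $y_{t,c}=x_c+\xi_{t,c}$ for $c\in\omega_t$.

Let $\psi(y)=\operatorname{sign}(y)\min\{(|y|-a)_+,1\}$. The server sets $\hat x_v=0$ at leaves and
$$\hat x_v=\frac1{bq}\sum_{t=1}^J\ \sum_{c\in\mathrm{ch}(v)\cap\omega_t}\psi(y_{t,c})$$
at internal nodes. It outputs a minimizer of $\langle\hat x,\theta\rangle$ over $\mathcal K_0$. We prove
$$\mathbb E\max_{\theta\in\mathcal K_0}|\langle\hat x-x,\theta\rangle|\le6,\tag{7}$$
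which bounds the excess risk by $12$.

Write $x$ as a convex combination of vectors $\pm\mathbf 1_S$, and let $\mu$ be the same combination with all signs positive. Then $|x_v|\le\mu_v\le1$ for all $v$. At internal nodes,
$$x_v=\frac1b\sum_{c\in\mathrm{ch}(v)}x_c,\qquad\mu_v=\frac1b\sum_{c\in\mathrm{ch}(v)}\mu_c.\tag{8}$$

**Bounding the bias.** Let $\varphi(z)=\mathbb E\psi(z+\xi)$ with $\xi\sim\mathcal N(0,\sigma^2)$, and let $\tilde x=\mathbb E\hat x$. At internal nodes, $\tilde x_v=\frac1b\sum_{c\in\mathrm{ch}(v)}\varphi(x_c)$.

Both $\psi$ and $\varphi$ are odd, nondecreasing and $1$-Lipschitz, so $|z-\varphi(z)|\le|z|$. For $|z|\le1$ we also have $|z-\varphi(z)|\le a+\mathbb E|\xi|\le2a$.

Fix any thin subtree $S$ and an internal node $v\in S$. Use the second bound on the $b$ children in $S$ and the first on all other children. By (8),
$$|x_v-\tilde x_v|\le2a+\frac1b\sum_{c\in\mathrm{ch}(v)\setminus S}\mu_c=2a+\mu_v-\frac1b\sum_{c\in\mathrm{ch}(v)\cap S}\mu_c .$$
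At leaves, $|x_v-\tilde x_v|\le\mu_v$. With $M_\ell=b^{-\ell}\sum_{v\in S_\ell}\mu_v$, the errors telescope:
$$|\langle x-\tilde x,\theta_S\rangle|\le\sum_{\ell=1}^{L-1}(2a+M_\ell-M_{\ell+1})+M_L\le2+M_1\le3.\tag{9}$$
By convexity, this bound holds on all of $\mathcal K_0$.

**Bounding the fluctuation.** We have $\psi(z+\xi)^2\le|\psi(z+\xi)|\le|z|+\mathbf 1\{|\xi|>a\}$. Also, $\Pr(|\xi|>a)\le e^{-a^2/(2\sigma^2)}=b^{-3}$. For internal $v$, (8) then gives
$$\sum_{c\in\mathrm{ch}(v)}\mathbb E\psi(x_c+\xi)^2\le b+Db^{-3}=2b .$$

Let $|u|\le1$. Apply (1) with $a_c=\mathbb Ee^{u\psi(x_c+\xi)}$ on $\mathrm{ch}(v)$ and $a_c=1$ on all other coordinates. Using $e^z\le1+z+z^2$ for $|z|\le1$ and the independence of the sessions, we get
$$\mathbb E\exp\big(ubq(\hat x_v-\tilde x_v)\big)\le\exp(2bqu^2).$$
There are at most $D^L$ internal nodes. Sum this bound over them and over $u=\pm a$, and apply Jensen's inequality:
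$$\mathbb E\|\hat x-\tilde x\|_\infty\le\frac{\log(2D^L)}{abq}+2a\le\frac{60\lambda L^4\log b}{b}+\frac2L\le\frac3L .$$
The last step uses $b/\log b\ge\sqrt b\ge60\lambda L^5$. Since $\|\theta\|_1=L$ on $\mathcal K_0$, this and (9) prove (7).

### C.3 Dense Methods

Give the agents independent, uniformly random thin subtrees. An agent with subtree $S$ has gradient $x=-\mathbf 1_S$. Fix one agent and condition on the subtrees of all the others. The point $\theta_S$ has loss $-L$, so it suffices to show that $\mathbb E\langle\mathbf 1_S,\hat\theta\rangle\le L/2$.

For thin subtrees $S$ and $S'$, we have $|S_\ell\cap S'_\ell|\le b^{\ell-1}|S_1\cap S_1'|$. Checking the vertices of $\mathcal K_0$ shows that every $\theta\in\mathcal K_0$ satisfies
$$\langle\mathbf 1_S,\theta\rangle\le L\sum_{v\in S_1}\theta_v,\qquad\sum_{|v|=1}\theta_v^2\le\frac1b.\tag{10}$$

**Likelihood ratios.** Let $y_t$ be the agent's answers and $\sigma_t$ their noise levels. The budget gives $\sum_t\sigma_t^{-2}\le\lambda s=\log b$ on every run. The likelihood ratio of the transcript under gradient $x$, relative to gradient $0$, is
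$$\Lambda_x=\exp\Big(\sum_t\sigma_t^{-2}\big(\langle x,y_t\rangle-\|x\|^2/2\big)\Big).$$
It satisfies $\Lambda_x\Lambda_{x'}=\Lambda_{x+x'}\exp(\langle x,x'\rangle\sum_t\sigma_t^{-2})$, and $\mathbb E_0\Lambda_{x+x'}=1$. Writing $\Lambda_S$ for $\Lambda_{-\mathbf 1_S}$, we obtain
$$\mathbb E_0[\Lambda_S\Lambda_{S'}]\le b^{|S\cap S'|}.$$

Let $S'$ be an independent copy of $S$, and put $Z=|S\cap S'|$ and $A_v=\mathbb E_S[\mathbf 1\{v\in S_1\}\Lambda_S]$. By Cauchy–Schwarz and (10),
$$\Big(\mathbb E\sum_{v\in S_1}\hat\theta_v\Big)^2=\Big(\mathbb E_0\sum_{|v|=1}\hat\theta_vA_v\Big)^2\le\mathbb E\Big[\frac{|S_1\cap S_1'|}b\,b^Z\Big]\le2(\mathbb Eb^Z-1).\tag{11}$$
The last step holds because the integrand vanishes when $Z=0$ and is at most $b^Z\le2(b^Z-1)$ otherwise.

**Bounding the overlap.** Let $u_j$ be the value of $\mathbb Eb^Z$ for a tree of depth $j$, so that $u_0=1$. Each common child of the root contributes one node and an independent overlap of depth one less. Apply (1) to the uniform $b$-subset $S_1'$ of the $D$ children, with $S_1$ fixed:
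$$u_{j+1}=\mathbb E(bu_j)^{|S_1\cap S_1'|}\le\exp(b^3u_j/D)=\exp(u_j/b).$$
By induction, $u_j\le e^{2/b}\le1+4/b\le2$ for all $j$.

The right side of (11) is therefore at most $8/b\le1/4$. By (10), $\mathbb E\langle\mathbf 1_S,\hat\theta\rangle\le L/2$. Averaging over the agents shows that the Bayes excess risk, and hence the worst-case excess risk, is at least $L/2$. ∎

## Appendix D: Proofs of the Corollaries

**Proof of Corollary 1.** Let $Q$ be the minimum in the statement. Theorem 1 gives $\Gamma\le184Q$.

Suppose $Q\ge144$, and let $L=\lfloor Q/72\rfloor\ge2$. Then $6p\lambda L^2\le1$ and $36L\le Q-1\le\log H/\log\lambda$. In particular $L\le\log H\le\lambda$, so $b\le\lambda^{24}$. For $n=1$, the instance of Theorem 2 has signal-to-noise ratio at most $b^{L+1}\le\lambda^{36L}\le H$. Its sparsified risk is positive by Theorem 1. Thus $\Gamma\ge L/24=\Omega(Q)$.

If $Q<144$, it suffices to show $\Gamma\ge1$. Take $n=1$, and let both $\mathcal K$ and $\mathcal G$ be the segment $[-1,1]$ on the first axis. Outputting $0$ has risk at most $1$ on $\mathcal L(\mathcal G)$. As $\rho\to0$, the two extreme gradients become indistinguishable by (3), so the dense risk tends to $1$. ∎

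**Proof of Corollary 2.** Choose the compact convex set $\mathcal K$ whose support function is the given seminorm. Then $h(x)$ is the seminorm of $\bar x$. Minimizing an estimated linear loss over $\mathcal K$ gives $R_p(\mathcal L(\mathcal G),\rho)\le2E_p(\rho)$.

Now repeat the proof of Lemma 2 with constant tables $g\equiv x$, with outputs in $\{\bar x:x\in\mathcal G\}$, and with estimation error as the payoff. For any prior, the estimate $\frac1T\sum_t\bar\mu_t$ has error exactly $2h(X)$. Hence $E_1(\lambda\rho)\le2U(3/(2\lambda s))$, and Lemma 3 gives the first claim.

For the second claim, use the seminorm $z\mapsto\max_{\theta\in\mathcal K}|\langle z,\theta\rangle|$ with $\mathcal K$ from Appendix C. Inequality (7) gives $E_p(\rho)\le6$. A dense estimate with error below $L/4$ would give excess risk below $L/2$, contrary to Theorem 2. ∎

## Appendix E: Proof of Proposition 1

The upload $\Delta$ is a negative multiple of $x+\xi$ on $\omega$ and is zero elsewhere. The new model therefore lies in the unit $\ell_1$ ball. As $\kappa\to0$, it tends to $-\frac1k\operatorname{sign}(x+\xi)$ on $\omega$. By bounded convergence, its excess risk tends to $2\Pr(\xi_1>1)<e^{-1/(2\sigma^2)}$.

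For a dense method, let $x$ be uniform on $\{\pm1\}^d$. The total precision $\sum_t\sigma_t^{-2}$ is at most $s'=\lambda p/\sigma^2\le1/(16\log2d)$. Put $Y=\sum_t\sigma_t^{-2}y_t$. The posterior of $x$ is proportional to $e^{\langle x,Y\rangle}$, so the posterior mean of $x_j$ is $\tanh Y_j$.

Each $Y_j$ is a term of absolute value at most $s'$ plus a martingale with conditionally Gaussian increments of total variance at most $s'$. That martingale is $s'$-sub-Gaussian. Since $\|\hat\theta\|_1\le1$,
$$-\mathbb E\langle x,\hat\theta\rangle\le\mathbb E\max_j|Y_j|\le s'+\sqrt{2s'\log2d}\le\tfrac12 .$$
The optimal value is $-1$, so the excess risk is at least $1/2$. ∎
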